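# LOW-RANK APPROXIMATION WITH ENTRY OUTLIERS: RELATIVE ERROR IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust PCA asks for a rank-$k$ matrix that fits a real matrix in squared error after $m$ of its entries are discarded. We study this problem on arbitrary inputs, with no assumption of incoherence, randomness, or bounded corruptions. Given any number $f$ above the optimal error, our randomized algorithm returns a matrix of rank $O(k/\varepsilon)$ with error at most $(1+\varepsilon)f$ after discarding $\widetilde O(k)\,m$ entries. Here $\widetilde O$ hides powers of $\log(4km)$ and $1/\varepsilon$, so neither bound depends on the dimensions of the matrix. In exact arithmetic, the algorithm takes polynomial time for every $k$. For any prescribed rank $r\ge k$, including $r=k$, we obtain error $(1+\varepsilon)\min\{\frac{r+1}{r+1-k},O(\log(4km))\}f$ with $\widetilde O(k^3)\,m$ discards. Both results follow from an almost lossless reduction of unknown outlier positions to a known staircase of missing entries. Unless $\mathrm{NP}=\mathrm{RP}$, error $(1+\varepsilon)f$ at rank $k$ cannot be attained in time polynomial in the input size and $1/\varepsilon$, even with $\mathrm{poly}(km/\varepsilon)$ discards.

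## 1 INTRODUCTION

A few corrupted measurements can change the principal components of a matrix completely. When the corruptions occupy a few columns, one can discard those columns, and algorithms with worst-case guarantees are known (Bhaskara & Kumar, 2018). Often, however, individual entries fail, and the failures touch every column. This is the setting of robust PCA (Candès et al., 2011; Chandrasekaran et al., 2011). We consider its optimization version.

**Low-Rank Approximation with Entry Outliers.** Let $\mathrm{cost}_m(X)$ be the sum of the squared entries of $X$ with the $m$ largest terms omitted. For $A\in\mathbb R^{n\times d}$, $1\le k\le\min\{n,d\}$, and $1\le m\le nd$, define
$$\mathrm{OPT}_{k,m}(A)=\inf_{\operatorname{rank}L\le k}\mathrm{cost}_m(A-L).$$

Our starting point is the work of Anonymous (2027) on column outliers. Their ridge-leverage peeling gives a $(1+\varepsilon)$-approximation of rank $O(k/\varepsilon^2)$ with $(1+\varepsilon)m$ discarded columns, independently of $n$ and $d$. We ask whether entry outliers also admit a polynomial-time relative-error guarantee whose rank and discard bounds are independent of the dimensions. Discarding every column that contains an outlier can cost $mn$ entries, and gives nothing once $m\ge d$.

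An example shows the new difficulty. Split the rows and the columns into groups $0,\dots,h$, where group $x$ has $D^x$ members. Let $A$ equal one on the blocks with $x+y=h$ and zero elsewhere. As $\tau\to0$, the rank-one matrix with value $\tau^{x+y-h}$ on block $(x,y)$ converges to $A$ wherever $x+y\ge h$. Hence $\mathrm{OPT}_{1,m}(A)=0$ for $m=h^2D^{h-1}$. These approximations diverge on a staircase made of blocks of many different shapes.

The example also rules out column selection. Any $h$ columns of $A$ vanish together on some row group, so their span misses a block of $D^h$ ones. Taking $D$ to be a large power of $h$ shows that $\Omega(\log m/\log\log m)$ columns are needed with $m\cdot\mathrm{polylog}(m)$ discards, even for $k=1$. We therefore output general low-rank matrices.

### 1.1 Our Contributions

We reduce the problem to approximation on a known staircase in two steps. First, we sample a cross of rows and columns at each of logarithmically many aspect ratios and join the resulting estimates into a coarse solution. Second, we clip the input around that solution and peel the rows and columns with large residuals or large ridge leverage. The outliers are never identified. Instead, we show that a near-optimal solution can be repaired, without increasing its rank, to fit the clipped matrix on the staircase that remains.

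Truncating one rectangle of the staircase after another loses a factor equal to the number of rectangles in the standard analysis. We remove this factor by shrinking the retained singular values, as in Frequent Directions. A nested family of null spaces ensures that each part of the optimal error is charged only once.

**Table 1:** Guarantees for entry outliers. We write $\ell=\log_2(4km)$, and $\widetilde O$ hides powers of $\ell/\varepsilon$. The first two rows are stated for square matrices. Our error ratios are relative to a given $f>\mathrm{OPT}_{k,m}(A)$.

| Method | Rank | Discarded entries | Error ratio | Time |
|---|---|---|---|---|
| Bringmann et al. (2017) | $O(k\log\frac nk)$ | $O(k^2\log\frac nk)\,m$ | noiseless only | polynomial |
| Cohen-Addad et al. (2024) | $k$ | $(1+\varepsilon)m$ | noiseless only | $n^{2^{\mathrm{poly}(k/\varepsilon)}}$ |
| Anonymous (2027) | $O(k/\varepsilon^2)$ | $(1+\varepsilon)mn$ | $1+\varepsilon$ | polynomial |
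| Theorem 3.4 | $O(k/\varepsilon)$ | $\widetilde O(k)\,m$ | $1+\varepsilon$ | polynomial |
| Theorem 4.1 | any $r\ge k$ | $\widetilde O(k^3)\,m$ | $(1+\varepsilon)\min\{\frac{r+1}{r+1-k},O(\ell)\}$ | polynomial |

In summary:

- We give a polynomial-time $(1+\varepsilon)$-approximation with rank $O(k/\varepsilon)$ and $\widetilde O(k)\,m$ discards. We know of no earlier polynomial-time algorithm that achieves this error on arbitrary inputs with rank and discard bounds independent of $n$ and $d$.
- At rank $k$, we obtain ratio $(1+\varepsilon)\min\{k+1,O(\ell)\}$ with $\widetilde O(k^3)\,m$ discards. A fully polynomial scheme at rank $k$ with $\mathrm{poly}(km/\varepsilon)$ discards would imply $\mathrm{NP}=\mathrm{RP}$.

### 1.2 Other Related Work

The classical recovery theorems for robust PCA require conditions on the singular vectors and on the outlier positions (Candès et al., 2011; Chandrasekaran et al., 2011; Hsu et al., 2011). Without them, the infimum need not be attained (Tanner et al., 2019). For general entrywise losses, Song et al. (2019) and Woodruff & Yasuda (2023) give worst-case algorithms. Their ratios are polynomial in $k$, and their ranks grow logarithmically with the dimension. Gillis & Glineur (2011) prove hardness for general patterns of missing entries. Our hardness proof needs only one missing block.

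Matrices of low rank on each rectangle of a staircase arise in time-varying systems and quasiseparable matrices, where sequential SVD compression is classical (Dewilde & van der Veen, 1998). Amsel et al. (2025) prove a logarithmic ratio for the related hierarchical format. The shrinking rule and its trace accounting come from Frequent Directions (Liberty, 2013; Ghashami et al., 2016), and our use of them was guided by weighted caching (Young, 1994). Our completion step follows the closure argument for semiseparable matrices (Vandebril et al., 2005).

We also use thresholded cross approximations (Chiu & Demanet, 2013), leverage reweighting (Cohen et al., 2015), and the pricing method of Bar-Yehuda & Even (1981). The idea of controlling unknown inliers through their $O(k)$ ridge leverage mass is taken from Anonymous (2027).

## 2 PRELIMINARIES

**Notation.** We write $X_{R,C}$ for a submatrix and $[X]_h$ for the rank-$h$ truncated SVD, and set $\mathrm{tail}_h(X)=\|X-[X]_h\|_F^2$. For a set $\Gamma$ of positions, $\|X\|_\Gamma^2=\sum_{(i,j)\in\Gamma}X_{ij}^2$. Throughout, $0<\varepsilon\le1/2$.

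**Comparison solution and scale estimate.** The algorithms receive $f>\mathrm{OPT}_{k,m}(A)$. For the analysis, fix a decomposition
$$A=L+G+E,\qquad \operatorname{rank}L\le k,\qquad \|G\|_F^2\le f,$$
where $E$ has at most $m$ nonzero entries. Their positions are called *corrupted*.

As in Anonymous (2027), we count exact arithmetic operations and allow SVDs. Polynomial time means polynomial in $n$, $d$, $1/\varepsilon$, and $\log(2+\|A\|_F^2/f)$. If $f$ is unknown, choose any $\xi>0$, try $\xi,(1+\varepsilon)\xi,\dots$ until $\|A\|_F^2$ is exceeded, and keep the best output. The guarantees then hold with $f$ replaced by $\max\{\xi,(1+\varepsilon)\mathrm{OPT}_{k,m}(A)\}$.

**Ridge leverage mass.** For $\lambda>0$, let $Z_\lambda(B)=\sum_a\sigma_a(B)^2/(\sigma_a(B)^2+\lambda)$, and let $Z_0(B)=\operatorname{rank}B$. We use the standard facts (Cohen et al., 2017) that $Z_\lambda(B)\le k+\mathrm{tail}_k(B)/\lambda$ and
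$$z^\top(BB^\top+\lambda I)^{-1}z=\min_\phi\big\{\|\phi\|^2+\|z-B\phi\|^2/\lambda\big\}.\tag{1}$$

**Staircases.** A *staircase* of depth $T\ge1$ consists of sets
$$[n]=R_0\supseteq\dots\supseteq R_T,\qquad C_0\subseteq\dots\subseteq C_T=[d].$$
Its positions form $\Gamma=\bigcup_tR_t\times C_t$. The *level* of row $i$ is $t(i)=\max\{t:i\in R_t\}$, and that of column $j$ is $u(j)=\min\{t:j\in C_t\}$. Thus $(i,j)\in R_t\times C_t$ exactly when $u(j)\le t\le t(i)$.

Put $b_0=0$ and $b_t=2^t$ for $t\ge1$. The staircase has *width* $\beta$ if, for all $t$,
$$n-|R_t|\le\beta b_t,\qquad d-|C_t|\le\beta b_{T-t}.\tag{2}$$
A position outside $\Gamma$ has $i\notin R_{t+1}$ and $j\notin C_t$ for some $t<T$. Therefore
$$nd-|\Gamma|\le T\beta^22^{T+1}.\tag{3}$$

Any rectangles $R'_t\times C'_t$ satisfying (2) can be *nested* by taking $R_t=\bigcap_{a\le t}R'_a$ and $C_t=\bigcap_{a\ge t}C'_a$. This gives a staircase of width $2\beta$. Intersecting two staircases level by level adds their widths.

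## 3 BICRITERIA APPROXIMATION WITH RELATIVE ERROR

**Algorithm overview.** COARSEFIT finds a matrix that is close to $L$ on an unknown staircase. CLEAN uses it to produce an instance on a known staircase with almost no increase in optimal error. STAIRCASEFIT solves that instance. We begin with the last routine, since COARSEFIT also calls it. The proofs are in Appendix A.

### 3.1 Approximation on a Known Staircase

**Algorithm 1** STAIRCASEFIT$(X,\Gamma,r,\zeta)$

1. In each of two modes, *soft* and *hard*, start with an empty matrix $\Theta_{-1}$. For $t=0,\dots,T$:
   - Set $\Theta'_t=\mathrm{diag}(\Theta_{t-1},I)$, a square matrix indexed by $C_t$.
   - Compute the singular values $\sigma_1\ge\sigma_2\ge\cdots$ (padded with zeros) and right singular vectors $v_a$ of $X_{R_t,C_t}\Theta'_t$.
   - Set $\lambda_t=\sigma_{r+1}^2$ in soft mode and $\lambda_t=0$ in hard mode.
   - Set $\Theta_t=\Theta'_t\sum_{a\le r,\ \sigma_a>0}\sqrt{1-\lambda_t/\sigma_a^2}\;v_av_a^\top$.
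2. Project each row $X_{i,C_{t(i)}}$ onto the column space of $\Theta_{t(i)}$. Keep the mode with the smaller total error.
3. Return a matrix of rank at most $r$ that is within $\zeta$ of these projections on $\Gamma$ (Appendix A.2).

**Theorem 3.1.** *For every $X$, staircase $\Gamma$, rank $r\ge1$, and $\zeta>0$, Algorithm 1 returns $Y$ with $\operatorname{rank}Y\le r$ and $\|X-Y\|_\Gamma\le\sqrt\Lambda+\zeta$, where*
$$\Lambda\le\sum_{t=0}^T\mathrm{tail}_r(X_{R_t,C_t}).\tag{4}$$
*If $\widetilde L$ has rank at most $k\le r$ on each rectangle $R_t\times C_t$, then also*
$$\Lambda\le\min\Big\{\frac{r+1}{r+1-k},\ T+1\Big\}\,\|X-\widetilde L\|_\Gamma^2.\tag{5}$$

The strictly lower triangular positions of a square matrix form a staircase. Thus (5) also gives a dimension-independent ratio for quasiseparable approximation.

### 3.2 Cross Sampling at Every Aspect Ratio

Sample rows at rate $p$ and columns at rate $q$. In expectation, the intersection contains at most $mpq$ corruptions, and the sampled rows contain corruptions in at most $mp$ columns. A few extra dimensions absorb the former, and the latter act as column outliers. Varying $p$ while keeping $pq$ small gives one accurate estimate for each rectangle of a staircase.

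For an integer $0\le s\le k$, set
$$\delta=\frac1{1000\ell},\qquad T=\Big\lceil\log_2\frac{(s+1)m}{\delta}\Big\rceil,\qquad g=\frac f\delta,\qquad \beta_0=1+\frac{40k\ln(16k/\delta)}{s+1}.$$
We use a routine TRIM$(X,a,a',F)$, described in Lemma A.1. If deleting $a$ rows and $a'$ columns can leave squared norm at most $F$, it achieves all three bounds within a factor of nine.

**Algorithm 2** COARSEFIT$(A,s)$

1. For $t=0,\dots,T$:
   - Set $p=\min\{1,(s+1)2^{-t}\}$, $q=\min\{1,(s+1)2^{t-T}\}$, and $\mu=pqg/k$.
   - Independently put each row in $I$ with probability $p$ and each column in $J$ with probability $q$.
   - Set $W=A_{I,J}$ and $h=\min\{k+s,\#\{a:\sigma_a(W)^2>\mu\}\}$.
   - Set $B_t=A_{:,J}[W]_h^\dagger A_{I,:}$.
2. For $t<T$, let $R'_{t+1}\times C'_t$ be the rectangle kept by TRIM$(B_t-B_{t+1},\,2\beta_0b_{t+1},\,2\beta_0b_{T-t},\,400g)$.
3. Put $R'_0=[n]$ and $C'_T=[d]$, and nest the rectangles $R'_t\times C'_t$ to obtain $\Gamma$.
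4. Set $X_{ij}=(B_{t(i)})_{ij}$ and return $L_0=$ STAIRCASEFIT$(X,\Gamma,k+s,\sqrt g)$.

**Lemma 3.2.** *The matrix $L_0$ has rank at most $k+s$. With probability at least $9/10$, there is a staircase $\Gamma^0$ of depth $T$ and width $\beta=O(k\ell/(s+1))$ such that $\|L-L_0\|_{\Gamma^0}^2\le F=O(\ell^4f)$.*

The bounds $\beta$ and $F$ are explicit, but $\Gamma^0$ depends on the unknown decomposition of $A$.

### 3.3 Clipping and Ridge-Leverage Peeling

Fix $T,\beta,F$ from Lemma 3.2 with $s=k$, enlarged so that $\beta$ is an integer and $F\ge5f$. Then $T,\beta=O(\ell)$ and $km\le2^T=O(km\ell)$. Set
$$\theta=\frac{\varepsilon f}{m},\qquad \alpha=\Big\lceil\frac{72TF}{\varepsilon^2f}\Big\rceil,\qquad a_t=2(\alpha+\beta)b_t.$$

**Algorithm 3** CLEAN$(A',L'_0)$

1. Let $N$ be $A'-L'_0$ with every entry clipped to $[-\sqrt\theta,\sqrt\theta]$. Set $X=L'_0+N$.
2. For $t=0,\dots,T$, construct a rectangle as follows.
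   - (a) Start from the rectangle kept by TRIM$(N,a_t,a_{T-t},4F)$.
   - (b) Measuring $N$ within this rectangle, delete the $\alpha a_t$ rows and $\alpha a_{T-t}$ columns of largest norm, or all of them if there are fewer.
   - (c) If $t>0$, reweight all rows of $L'_0$ by Lemma A.2 with $\lambda=F$ and $\eta=1/(\alpha a_t)$. Delete the rows of weight below one. If $t<T$, do the same for the columns with $\eta=1/(\alpha a_{T-t})$.
3. Nest these rectangles to obtain $\Gamma$, and return $(X,\Gamma)$.

**Lemma 3.3.** *Let $A'=L'+G+E$ and $\operatorname{rank}L'_0\le\rho$. Suppose that $L'-L'_0$ has rank at most $3k$, and has squared norm at most $F$ on some staircase of depth $T$ and width $\beta$. Then the output of Algorithm 3 has two properties.*

1. *All but $O((\rho+1)^2km\,\ell^{22}/\varepsilon^8)$ positions lie in $\Gamma$ and satisfy $X_{ij}=A'_{ij}$.*
2. *Some $\widetilde L$ with $\operatorname{rank}\widetilde L\le\operatorname{rank}L'$ satisfies $\|X-\widetilde L\|_\Gamma\le(1+3\varepsilon)\sqrt f$.*

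The bicriteria algorithm computes $L_0=$ COARSEFIT$(A,k)$ and $(X,\Gamma)=$ CLEAN$(A-L_0,0)$. It then adds STAIRCASEFIT$(X,\Gamma,3k+\lceil3k/\varepsilon\rceil,\varepsilon\sqrt f)$ to $L_0$.

**Theorem 3.4.** *Given any $A\in\mathbb R^{n\times d}$ and $f>\mathrm{OPT}_{k,m}(A)$, a randomized polynomial-time algorithm returns $\widehat L$ of rank $O(k/\varepsilon)$ such that, with probability at least $9/10$,*
$$\mathrm{cost}_M(A-\widehat L)\le(1+\varepsilon)f,\qquad M=O(km\,\ell^{22}/\varepsilon^8).$$

## 4 EXACT-RANK APPROXIMATION

Subtracting $L_0$ increases the rank of the comparison solution. To avoid this, we call CLEAN$(A,L_0)$ instead. Step 2(c) now deletes more rows and columns, but the repaired solution has rank at most $k$. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Given any $A\in\mathbb R^{n\times d}$, $f>\mathrm{OPT}_{k,m}(A)$, and $r\ge k$, a randomized polynomial-time algorithm returns $\widehat L$ of rank at most $r$ such that, with probability at least $9/10$,*
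$$\mathrm{cost}_M(A-\widehat L)\le(1+\varepsilon)\min\Big\{\frac{r+1}{r+1-k},\ O(\ell)\Big\}f,\qquad M=O(k^3m\,\ell^{22}/\varepsilon^8).$$

The coarse routine alone discards fewer entries at the price of a larger error.

**Corollary 4.2.** *With probability at least $9/10$, COARSEFIT$(A,0)$ returns a matrix of rank at most $k$ with error $O(\ell^4f)$ after $O(k^2\ell^4m)$ discards.*

Finally, the rank in Theorem 3.4 cannot be reduced to $k$. The next result is in the usual bit model.

**Theorem 4.3.** *Fix an integer $c\ge1$ and put $M=\lceil km/\varepsilon\rceil^c$. Suppose a randomized algorithm takes $k$, $m$, and rational $A$, $\varepsilon$, and $f>\mathrm{OPT}_{k,m}(A)$, and runs in time polynomial in the input size and $1/\varepsilon$. If with probability at least $2/3$ it returns $Y$ with $\operatorname{rank}Y\le k$ and $\mathrm{cost}_M(A-Y)\le(1+\varepsilon)f$, then $\mathrm{NP}=\mathrm{RP}$.*

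## 5 CONCLUSION

Robust PCA with arbitrary entry outliers has a polynomial-time relative-error algorithm once the rank and the discard budget are relaxed by factors independent of the matrix dimensions. The powers of $\ell$ and $1/\varepsilon$ in our discard bounds are large and have not been optimized. We leave open whether the logarithmic factors can be removed, and whether a constant ratio is possible at rank $k$ with $\mathrm{poly}(k,\ell)\,m$ discards.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. They have not been checked by a human referee or a proof assistant.

## A PROOFS FOR THE BICRITERIA APPROXIMATION

### A.1 Trimming, Reweighting, and Uniform Sampling

**Lemma A.1.** *Suppose that deleting at most $a$ rows and $a'$ columns of $X$ leaves squared norm at most $F$, where $F>0$. In linear time, one can delete at most $9a$ rows and $9a'$ columns and leave squared norm at most $9F$.*

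*Proof.* Give each row price $1/a$, each column price $1/a'$, and each position price $X_{ij}^2/F$, with $1/0=\infty$. Scan the positions. At $(i,j)$, take the smallest remaining price among the row, the column, and the position, and subtract it from all three.

By hypothesis, some collection of items of total price at most 3 meets every such triple. The amounts chosen in the scan therefore sum to at most 3. Each amount is subtracted three times, so the items whose prices reach zero have total original price at most 9. Delete the rows and columns among these items. Every remaining position is itself such an item, which gives all three bounds. □

The next two lemmas are ridge versions of the reweighting argument of Cohen et al. (2015).

**Lemma A.2.** *Let $B$ have columns $z_1,\dots,z_v$, let $\lambda>0$ and $0<\eta\le1$, and suppose $Z_\lambda(B)\le\kappa$. One can compute weights $w_j\in(0,1]$, at most $2\kappa/\eta$ of them below one, such that*
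$$w_jz_j^\top H^{-1}z_j\le\eta\quad\text{for all }j,\qquad H=\lambda I+\sum_jw_jz_jz_j^\top.$$
*This takes at most $(2v/\eta)\ln(1+\|B\|_2^2/\lambda)$ weight updates.*

*Proof.* Start with unit weights. While some score $w_jz_j^\top H^{-1}z_j$ exceeds $\eta$, halve $w_j$. Each update multiplies $\det(H/\lambda)$ by at most $1-\eta/2$. This determinant is always at least one, which gives the bound on the number of updates.

An update decreases $H$. It therefore at most halves the score of $j$ and decreases no other score. Every index that has been updated thus keeps a score above $\eta/2$. The scores sum to $\operatorname{tr}(I-\lambda H^{-1})\le\kappa$, so there are at most $2\kappa/\eta$ such indices. □

**Lemma A.3.** *Let $\lambda\ge0$, $\kappa\ge\max\{1,Z_\lambda(B)\}$, and $0<\delta<1$. Let $J$ contain each column independently with probability $q>0$. There is a fixed set $C$, omitting at most $20\kappa\ln(8\kappa/\delta)/q$ columns and none if $q=1$, such that with probability at least $1-\delta$,*
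$$B_{:,C}B_{:,C}^\top\preceq\frac2q\,B_{:,J}B_{:,J}^\top+\lambda I.$$

*Proof.* The case $q=1$ is immediate. Otherwise we use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_j$ be independent, centered, symmetric matrices with $\|X_j\|_2\le b$. Suppose $\sum_j\mathbb EX_j^2\preceq V$, and put $v=\|V\|_2$. For $x\ge\sqrt v+b/3$, it states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge x\Big]\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$

First let $\lambda>0$. Set $v=1/(10\ln(8\kappa/\delta))\le1/20$. Apply Lemma A.2 with $\eta=qv$, and let $C=\{j:w_j=1\}$. The matrices $Y_j=w_jH^{-1/2}z_jz_j^\top H^{-1/2}$ satisfy
$$\|Y_j\|_2\le qv,\qquad \sum_jY_j\preceq I,\qquad \sum_j\operatorname{tr}Y_j\le\kappa.$$

Put $X_j=(1-\mathbf 1_{j\in J}/q)Y_j$. Then $\|X_j\|_2\le v$ and $\sum_j\mathbb EX_j^2\preceq v\sum_jY_j$. Raise the top eigenvalue of the last matrix to $v$ to obtain $V$, so that $\operatorname{tr}V\le(\kappa+1)v$. With $x=1/2$, the failure probability is at most $8\kappa e^{-1/(10v)}=\delta$. On success,
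$$\sum_jw_jz_jz_j^\top-\frac1q\sum_{j\in J}w_jz_jz_j^\top\preceq\frac12H,$$
and rearranging gives the claim.

For $\lambda=0$, there are only finitely many choices of $C$ and of the collection of successful samples. One choice recurs along a sequence $\lambda\to0$, and we pass to the limit. □

### A.2 Proof of Theorem 3.1

Fix a mode. By induction, $\|\Theta_t\|_2\le1$ and $\operatorname{rank}\Theta_t\le r$. Let $D_t$ be the diagonal projector onto the rows $R_t$. Put $J_t=C_t\setminus C_{t-1}$, with $C_{-1}=\emptyset$, and define
$$X_t=D_tX_{:,J_t},\qquad K_t=D_tX_{:,C_t}\Theta_t\Theta_t^\top X_{:,C_t}^\top D_t,\qquad K_{-1}=0.$$
The covariance removed at step $t$ is
$$\Delta_t=D_tK_{t-1}D_t+X_tX_t^\top-K_t.\tag{6}$$
The first two terms form the row Gram matrix of $D_tX_{:,C_t}\Theta'_t$. By the choice of $\Theta_t$, the matrix $\Delta_t$ is positive semidefinite and supported on $R_t$. Apart from zeros, its eigenvalues are $r$ copies of $\lambda_t$ together with $\sigma_{r+1}^2,\sigma_{r+2}^2,\dots$.

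**The projection error.** Let row $i$ have level $t$. Summing the $(i,i)$ entries of (6) gives
$$\|X_{i,C_t}\|^2-\|X_{i,C_t}\Theta_t\|^2=\sum_{a\le t}(\Delta_a)_{ii}.$$
Since $\Theta_t$ is a contraction, the projection of $X_{i,C_t}$ onto its column space has norm at least $\|X_{i,C_t}\Theta_t\|$. The total squared error in step 2 is therefore at most $\sum_t\operatorname{tr}\Delta_t$. Let $\Lambda$ be the smaller of these sums over the two modes.

**Hard mode.** Here $\operatorname{tr}\Delta_t=\mathrm{tail}_r(X_{R_t,C_t}\Theta'_t)\le\mathrm{tail}_r(X_{R_t,C_t})$. This proves (4). Each term is at most $\|X-\widetilde L\|_\Gamma^2$, which gives the factor $T+1$ in (5).

**Soft mode.** Let $P_t$ project onto the vectors that are supported on $R_t$ and orthogonal to the columns of $\widetilde L_{:,C_t}$. These spaces decrease with $t$, so $P_t\preceq P_{t-1}$, where $P_{-1}=I$. Moreover,
$$\|P_tX_t\|_F^2\le\|X-\widetilde L\|_{R_t\times J_t}^2.$$
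Equation (6) now yields
$$\operatorname{tr}(P_t\Delta_t)\le\operatorname{tr}(P_{t-1}K_{t-1})-\operatorname{tr}(P_tK_t)+\|X-\widetilde L\|_{R_t\times J_t}^2.$$
The sets $R_t\times J_t$ partition $\Gamma$. Telescoping gives $\sum_t\operatorname{tr}(P_t\Delta_t)\le\|X-\widetilde L\|_\Gamma^2$.

The projector $D_t-P_t$ has rank at most $k$. Also $\|\Delta_t\|_2=\lambda_t$ and $\operatorname{tr}\Delta_t\ge(r+1)\lambda_t$. Hence
$$\operatorname{tr}(P_t\Delta_t)\ge\operatorname{tr}\Delta_t-k\lambda_t\ge\frac{r+1-k}{r+1}\operatorname{tr}\Delta_t.$$
Summing over $t$ proves (5).

**Completion.** Let $U_t$ be an $r\times|C_t|$ matrix whose nonzero rows are an orthonormal basis of the column space of $\Theta_t$. The update rule shows that restricting this space to $C_{t-1}$ gives a subspace of the column space of $\Theta_{t-1}$. Thus, for $t\ge1$,
$$U_t=[\,H_tU_{t-1},\ (U_t)_{:,J_t}\,],\qquad H_t=(U_t)_{:,C_{t-1}}U_{t-1}^\top,\qquad \|H_t\|_2\le1.$$

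Put $\tau=\zeta/(T(\zeta+\|X\|_\Gamma))$. Raise every singular value of $H_t$ that is below $\tau$ to $\tau$. This gives an invertible contraction $H'_t$ with $\|H'_t-H_t\|_2\le\tau$. Define
$$V_0=U_0,\qquad V_t=[\,H'_tV_{t-1},\ (U_t)_{:,J_t}\,].$$
By induction, $\|V_t-U_t\|_2\le t\tau$ and $(V_T)_{:,C_t}=H'_T\cdots H'_{t+1}V_t$.

For a row of level $t$, output
$$Y_{i,:}=X_{i,C_t}U_t^\top(H'_T\cdots H'_{t+1})^{-1}V_T.$$
All rows lie in the row space of $V_T$, so $\operatorname{rank}Y\le r$. On $C_t$, this row equals $X_{i,C_t}U_t^\top V_t$, which is within $T\tau\|X_{i,C_t}\|$ of the projection in step 2. The total change on $\Gamma$ is at most $T\tau\|X\|_\Gamma\le\zeta$. For the running-time analysis, we also record that
$$\|Y\|_F\le2\tau^{-T}\|X\|_\Gamma.\tag{7}$$
□

### A.3 Proof of Lemma 3.2

**One cross.** Fix $t$. Let $R^c$ be the rows with no corruption in the columns $J$. Let $C^c$ be the columns with no corruption in the rows $I$. The parameters satisfy
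$$mq\le\delta2^t,\qquad mp\le\delta2^{T-t},\qquad mpq\le\delta(s+1).$$
By Markov's inequality and integrality of the counts, each of the following six statements fails with probability at most $\delta$:
$$n-|R^c|\le b_t,\qquad d-|C^c|\le b_{T-t},\qquad E_{I,J}\text{ has at most }s\text{ nonzero entries},$$
$$\|G_{I,:}\|_F^2\le pg,\qquad \|G_{:,J}\|_F^2\le qg,\qquad \|G_{I,J}\|_F^2\le pqg.$$

We apply Lemma A.3 twice. First condition on $J$, which determines $R^c$. Apply the lemma to the rows of $L_{R^c,:}$ with $\lambda=0$, $\kappa=k$, and sample $I\cap R^c$. Recall that $XX^\top\preceq cZZ^\top$ implies $X=Z(Z^\dagger X)$ and $\|Z^\dagger X\|_2^2\le c$. Except with probability $\delta$, we therefore obtain $R\subseteq R^c$ and a matrix $\Phi$ with
$$L_{R,:}=\Phi L_{I,:},\qquad \|\Phi\|_2^2\le2/p,\qquad \Phi E_{I,J}=0.\tag{8}$$
The last identity holds because $\Phi$ uses only rows in $I\cap R^c$.

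Next condition on a sample $I$ with $\|G_{I,:}\|_F^2\le pg$. The matrix $A_{I,C^c}=(L+G)_{I,C^c}$ is then fixed. Its ridge mass at $\lambda=pg/k=\mu/q$ is at most $2k$. Apply the lemma with sample $J\cap C^c$. Except with probability $\delta$, we obtain $C\subseteq C^c$ such that $S=A_{I,C}$ satisfies
$$SS^\top\preceq(2WW^\top+\mu\,\mathrm{Id})/q.\tag{9}$$

Since $8(T+1)\delta\le1/10$, all eight events hold for every $t$ with probability at least $9/10$. Assume that they do. The rectangle $R\times C$ then satisfies (2) with $\beta_0$. This includes the endpoints, because $p=1$ at $t=0$ and $q=1$ at $t=T$.

Put $\Psi=[W]_h^\dagger S$ and $\Pi=W[W]_h^\dagger$. The retained squared singular values exceed $\mu$, so (9) gives $\|\Psi\|_2^2\le3/q$. By (8),
$$A_{R,J}=\Phi W+G_{R,J}-\Phi G_{I,J},\qquad L_{R,C}=\Phi(S-G_{I,C}).$$
Since $(B_t)_{R,C}=A_{R,J}\Psi$, it follows that
$$(B_t-L)_{R,C}=-\Phi(S-\Pi S)+\Phi G_{I,C}+G_{R,J}\Psi-\Phi G_{I,J}\Psi.\tag{10}$$
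The last three terms have squared norms at most $2g$, $3g$, and $6g$.

For the first term, note that $(L+E)_{I,J}$ has rank at most $k+s$. Hence
$$\|W-\Pi W\|_F^2\le\mathrm{tail}_{k+s}(W)+(k+s)\mu\le3pqg.$$
By (9), the top $k$ squared singular values of $S-\Pi S$ sum to at most $(6pqg+k\mu)/q=7pg$. The others sum to at most $\|G_{I,C}\|_F^2\le pg$. The first term of (10) thus has squared norm at most $16g$. Altogether,
$$\|B_t-L\|_{R\times C}\le(4+\sqrt2+\sqrt3+\sqrt6)\sqrt g\le10\sqrt g.$$

**Joining the crosses.** Nest these rectangles to obtain a staircase $(R_t^*,C_t^*)$ of width $2\beta_0$. Both $B_t$ and $B_{t+1}$ are within $10\sqrt g$ of $L$ on $R_{t+1}^*\times C_t^*$. Each call to TRIM therefore meets its hypothesis. The computed staircase $\Gamma$ has width $36\beta_0$ and satisfies
$$\|B_t-B_{t+1}\|_{R_{t+1}\times C_t}\le60\sqrt g.$$

Define a matrix $H$ by
$$H_{ij}=\sum_{t<T}|(B_t-B_{t+1})_{ij}|\cdot\mathbf 1[(i,j)\in R_{t+1}\times C_t].$$
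Then $\|H\|_F\le60T\sqrt g$. If $(i,j)\in R_t\times C_t$, telescoping from $t$ to $t(i)$ gives $|X_{ij}-(B_t)_{ij}|\le H_{ij}$. As $\operatorname{rank}B_t\le k+s$, every rectangle has $\mathrm{tail}_{k+s}(X_{R_t,C_t})\le\|H\|_F^2$. By (4),
$$\|X-L_0\|_\Gamma\le\sqrt{T+1}\,\|H\|_F+\sqrt g.$$

Let $\Gamma^0$ be the levelwise intersection of the two staircases. It has width $38\beta_0=O(k\ell/(s+1))$. A position in its $t$-th rectangle satisfies $|X_{ij}-L_{ij}|\le H_{ij}+|(B_t-L)_{ij}|$. Hence
$$\|X-L\|_{\Gamma^0}\le\|H\|_F+10\sqrt{(T+1)g}.$$
Combining the two bounds gives $\|L-L_0\|_{\Gamma^0}^2=O(T^3g)=O(\ell^4f)$. □

### A.4 Proof of Lemma 3.3

Write $D=L'-L'_0$.

**An entrywise bound.** This step is used only in the analysis. Restrict $D$ to the $t$-th rectangle of the staircase in the hypothesis, and let $\Pi$ project onto the row space of this restriction. Then $\operatorname{tr}\Pi\le3k$. By Cauchy–Schwarz, $D_{ij}^2\le\|D_i\|^2\,\Pi_{jj}$, where $D_i$ is the restricted row.

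Delete the $\alpha b_t$ rows of largest norm and the $\alpha b_{T-t}$ columns with the largest $\Pi_{jj}$. Every remaining entry satisfies
$$D_{ij}^2\le\frac{3kF}{(\alpha b_t+1)(\alpha b_{T-t}+1)}\le\frac{3kF}{\alpha2^T}\le\theta.$$
Nesting gives a staircase $\Gamma^*$ on which $|D_{ij}|\le\sqrt\theta$ and $\|D\|_{\Gamma^*}^2\le F$. Its $t$-th rectangle $R_t^*\times C_t^*$ omits at most $a_t$ rows and $a_{T-t}$ columns.

**Clipping.** On $\Gamma^*$, the clipping interval contains $D_{ij}$. Thus $|N_{ij}-D_{ij}|\le|G_{ij}|$ at an uncorrupted position, and $|N_{ij}-D_{ij}|\le2\sqrt\theta$ at a corrupted one. It follows that
$$\|N-D\|_{\Gamma^*}^2\le(1+4\varepsilon)f\le F,\qquad \|N\|_{\Gamma^*}^2\le4F.\tag{11}$$

The calls to TRIM therefore meet their hypotheses. Step 2 deletes at most $(9+\alpha+2\rho\alpha)a_t$ rows at scale $t$, and the analogous number of columns. So $\Gamma$ has width $O((\rho+1)\alpha(\alpha+\beta))$.

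At most $(\sqrt F+\sqrt f)^2/\theta\le\alpha m$ uncorrupted positions of $\Gamma^*$ are changed by clipping. Add the $m$ corrupted positions, and bound the positions outside $\Gamma$ or $\Gamma^*$ by (3). Since $\alpha=O(\ell^5/\varepsilon^2)$ and $T2^T=O(km\ell^2)$, the first property follows.

**Misplaced rows and columns.** Call row $i$ *misplaced* if $i\notin R^*_{t(i)}$, and column $j$ *misplaced* if $j\notin C^*_{u(j)}$. Here the levels refer to the computed staircase $\Gamma$. There are at most $a_t$ misplaced rows of level $t$, and none of level zero.

By steps 2(a) and 2(b), a row of level $t\ge1$ contributes at most $36F/(\alpha a_t)$ to $\|N\|_\Gamma^2$. The same argument applies to columns. Hence all misplaced rows and columns together contribute at most
$$72TF/\alpha\le\varepsilon^2f.$$

Let $P$ and $Q$ be the diagonal projectors onto the rows and columns that are not misplaced. A position of $\Gamma$ in such a row and such a column belongs to $\Gamma^*$. Let $D^*$ equal $D$ on $\Gamma^*$ and zero elsewhere. By (11),
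$$\|N-PD^*Q\|_\Gamma^2\le(1+4\varepsilon+\varepsilon^2)f\le(1+2\varepsilon)^2f.\tag{12}$$

**Repairing the comparison solution.** Let $z_1,\dots,z_n$ be the rows of $L'_0$. Fix $t\ge1$, and take the weights and the matrix $H$ from step 2(c). Each weighted row satisfies $w_iz_iz_i^\top\preceq H/(\alpha a_t)$. At most $a_t$ rows lie outside $R_t^*$, so
$$FI+\sum_{i\in R_t^*}z_iz_i^\top\succeq(1-1/\alpha)H\succeq H/2.$$
A misplaced row $i$ of level $t$ survived step 2(c), so it has weight one. By (1), there is a row vector $\phi_i$ supported on $R_t^*$ with
$$\|\phi_i\|^2+\|z_i^\top-\phi_iL'_0\|^2/F\le\frac2{\alpha a_t}.$$

Let $\Phi$ have row $\phi_i$ for each misplaced $i$, and the identity row for every other $i$. Put $\nu=\sqrt{2T/\alpha}\le1$. Summing over the misplaced rows gives
$$\|\Phi-P\|_F\le\nu,\qquad \|\Phi L'_0-L'_0\|_F\le\nu\sqrt F.$$
The same construction for columns gives $\Psi$ with $\|\Psi-Q\|_F\le\nu$ and $\|L'_0\Psi-L'_0\|_F\le\nu\sqrt F$. In particular $\|\Psi\|_2\le2$, and therefore
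$$\|\Phi L'_0\Psi-L'_0\|_F\le3\nu\sqrt F,\qquad \|\Phi D^*\Psi-PD^*Q\|_F\le3\nu\sqrt F.\tag{13}$$

Set $\widetilde L=\Phi L'\Psi$, whose rank is at most that of $L'$. Row $i$ of $\Phi$ is supported on $R^*_{t(i)}$, and column $j$ of $\Psi$ is supported on $C^*_{u(j)}$. For $(i,j)\in\Gamma$ we have $u(j)\le t(i)$, so the product of these supports lies in $\Gamma^*$. Thus $\Phi D\Psi$ and $\Phi D^*\Psi$ agree on $\Gamma$, however large $D$ is elsewhere. On $\Gamma$, we obtain
$$X-\widetilde L=(N-PD^*Q)+(PD^*Q-\Phi D^*\Psi)+(L'_0-\Phi L'_0\Psi).$$
The choice of $\alpha$ gives $6\nu\sqrt F\le\varepsilon\sqrt f$. Together with (12) and (13), this proves the second property. □

### A.5 Proof of Theorem 3.4

Condition on the event of Lemma 3.2 with $s=k$. Lemma 3.3 applies with $A'=A-L_0$, $L'=L-L_0$, $L'_0=0$, and $\rho=0$. The resulting $\widetilde L$ has rank at most $3k$.

For $r=3k+\lceil3k/\varepsilon\rceil$, we have $(r+1)/(r+1-3k)\le1+\varepsilon$. Theorem 3.1 gives $Y$ with
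$$\|X-Y\|_\Gamma\le\big(\sqrt{1+\varepsilon}\,(1+3\varepsilon)+\varepsilon\big)\sqrt f.$$
The output $\widehat L=L_0+Y$ has rank at most $2k+r=O(k/\varepsilon)$. All but $M=O(km\ell^{22}/\varepsilon^8)$ positions lie in $\Gamma$ and have $(A-\widehat L)_{ij}=(X-Y)_{ij}$. Discarding the $M$ largest residuals is at least as good as discarding the exceptional positions. Dividing $\varepsilon$ by an absolute constant gives the stated error.

Apart from reweighting, the algorithm performs polynomially many matrix operations and calls to TRIM. For reweighting, $1/\eta$ is polynomially bounded. Also $\|B_t\|_F\le\|A\|_F^2/\sqrt\mu$ with $\mu\ge2^{-T}f/k$, so (7) bounds $\log(1+\|L_0\|_F^2/F)$ by a polynomial. By Lemma A.2, CLEAN runs in polynomial time both for $L'_0=0$ and for $L'_0=L_0$. □

## B PROOFS FOR THE EXACT-RANK APPROXIMATION

### B.1 Proofs of Theorem 4.1 and Corollary 4.2

We may assume $r\le\min\{n,d\}$, since otherwise we return $A$. Compute $L_0$ with $s=k$ and condition on the event of Lemma 3.2. Apply Lemma 3.3 with $A'=A$, $L'=L$, $L'_0=L_0$, and $\rho=2k$. Now $\widetilde L$ has rank at most $k$, and there are $O(k^3m\ell^{22}/\varepsilon^8)$ exceptional positions.

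Return $\widehat L=$ STAIRCASEFIT$(X,\Gamma,r,\varepsilon\sqrt f)$. With $\gamma=\min\{\frac{r+1}{r+1-k},T+1\}\ge1$, Theorem 3.1 gives
$$\|X-\widehat L\|_\Gamma\le(1+4\varepsilon)\sqrt{\gamma f}.$$
The discarding step, the rescaling of $\varepsilon$, and the running time are as in Appendix A.5. This proves the theorem.

For the corollary, take $s=0$ in Lemma 3.2. Discard the corrupted positions and those outside $\Gamma^0$. By (3), their number is $O(\ell\cdot k^2\ell^2\cdot m\ell)$. The remaining error is at most $(\sqrt F+\sqrt f)^2=O(\ell^4f)$. □

### B.2 Proof of Theorem 4.3

Take a simple graph on $[v]$ with adjacency entries $e_{ij}$, and let $1\le k<v$. Let $u$ be the least number of uncut edges over partitions with a side of size $k$. Deciding whether $u\le u_0$ for all $k$ and $u_0$ solves unweighted Max-Cut, which is NP-hard (Garey et al., 1976).

**One missing block.** Let $\omega$ be a sufficiently large fixed power of $v$. Put $D=2\omega\,\mathrm{diag}(1,\dots,v)$ and $S_{ij}=|i-j|e_{ij}$. There is a zero-one matrix $B$ with polynomially many rows, say $w$, such that
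$$B^\top B=(2\omega^2+1)v^2I+S-D^2/2.$$
To construct it, include the indicator of each edge $\{i,j\}$ as a row $|i-j|$ times, and then add unit rows to correct the diagonal. Consider the partial matrix
$$X=\begin{pmatrix}?&B\\B^\top&D\end{pmatrix}.$$
Let $\varphi$ be the infimum of the squared error on its specified entries over matrices of rank at most $k$.

We claim that $\varphi$ is the minimum of
$$\|B-BP\|_F^2+\|B^\top-QB^\top\|_F^2+\|D-QDP\|_F^2\tag{14}$$
over rank-$k$ orthogonal projectors $P,Q$. Given an approximation, choose the range of $P$ to contain the row space of its last $v$ columns. Choose the range of $Q$ to contain the column space of its last $v$ rows. Its error is then at least (14). Conversely, the blocks $BP$, $QB^\top$, and $QDP$ have rank at most $k$ on both rectangles of this staircase. By Theorem 3.1, matrices of rank at most $k$ approximate them arbitrarily well.

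Expand (14), using $\operatorname{tr}P=\operatorname{tr}Q=k$ and
$$2\|QDP\|_F^2=\operatorname{tr}((P+Q)D^2)-\|QD-DP\|_F^2.$$
Up to an explicit constant, the result is $\frac12\|QD-DP\|_F^2-\operatorname{tr}((P+Q)S)$. Split $QD-DP$ into its symmetric and antisymmetric parts and complete the square. Then (14) equals $\varphi_0+\Xi/(2\omega^2)$, where $\varphi_0$ is an explicit, polynomially bounded rational number and
$$\Xi=\sum_{i,j}\big(\omega^2|i-j|(P+Q)_{ij}-e_{ij}\big)^2+\omega^4\sum_{i,j}(i+j)^2(P-Q)_{ij}^2.$$

**The minimum of $\Xi$ is close to $2u$.** Below, $O^*$ hides fixed powers of $v$. For the upper bound, take an optimal side $U$. Set $K_{ji}=e_{ij}/(2\omega^2|i-j|)$ for $i\in U$ and $j\notin U$. Let $P=Q$ project onto the columns of $\binom IK$, with the coordinates in $U$ listed first. Then
$$P=\begin{pmatrix}I&K^\top\\K&0\end{pmatrix}+O^*(\omega^{-4}),$$
and hence $\Xi\le2u+O^*(\omega^{-2})$.

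For the lower bound, take a minimizing pair. Equal diagonal projectors give $\Xi\le v^2$. Thus all entries of $P-Q$, and all off-diagonal entries of $P$ and $Q$, are $O^*(\omega^{-2})$. From $P^2=P$ we have
$$P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2,\qquad (1-P_{ii}-P_{jj})P_{ij}=\sum_{l\ne i,j}P_{il}P_{lj}\quad(i\ne j),$$
and likewise for $Q$.

The first identity puts $P_{ii}$ and $Q_{ii}$ within $O^*(\omega^{-4})$ of a common $x_i\in\{0,1\}$. The trace forces $\sum_ix_i=k$. When $x_i=x_j$ and $i\ne j$, the second identity gives $P_{ij},Q_{ij}=O^*(\omega^{-4})$. Each uncut edge therefore contributes at least $2-O^*(\omega^{-2})$ to $\Xi$. For our choice of $\omega$, the two bounds give
$$|\varphi-\varphi_0-u/\omega^2|\le1/(8\omega^2).$$

Set $f=\varphi_0+(u_0+1/4)/\omega^2$, where $0\le u_0\le v^2$. If $u\le u_0$, then $\varphi<f$. Otherwise $\varphi>f+1/(2\omega^2)$. We may reject when $f\le0$. When $f>0$, choose an inverse-polynomial $\varepsilon$ with
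$$(1+\varepsilon)(1-\varepsilon)^{-2}f\le f+1/(2\omega^2).$$

**From a missing block to outliers.** Put $m=w^2$, and let $N\ge M/\varepsilon$ be a polynomially bounded perfect square. Fill the missing block of $X$ with zeros. Replace its last $v$ rows by $N$ copies scaled by $N^{-1/2}$, and then do the same to its last $v$ columns. Call the resulting rational matrix $A$. This operation preserves rank and the error on the specified entries, so $\mathrm{OPT}_{k,m}(A)\le\varphi$.

Conversely, let $\operatorname{rank}Y\le k$ and fix any $M$ discarded positions. There are $N-M$ row copies and $N-M$ column copies that contain none of them. Choose one of each uniformly at random, together with the first $w$ rows and columns, and undo the scaling. The corresponding submatrix of $Y$ has error at least $\varphi$ on the specified entries of $X$. Its expected error is at most $(N/(N-M))^2$ times the undiscarded error of $Y$. Hence
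$$\mathrm{cost}_M(A-Y)\ge(1-\varepsilon)^2\varphi.$$

Run the assumed algorithm on $(A,k,m,\varepsilon,f)$ for its promised time. Accept if it returns a matrix of rank at most $k$ with cost at most $(1+\varepsilon)f$. If $u\le u_0$, we accept with probability at least $2/3$. If $u>u_0$, no such matrix exists. Therefore $\mathrm{NP}=\mathrm{RP}$. □
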